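# The price of determinism in predicting a binary sequence from its noisy past

Claude

*Autonomous unpublished manuscript*

***Abstract*— A binary sequence is to be classified on-line from the past outputs of a binary memoryless channel with crossover probabilities $0<p,q<1/2$. Ottucsák and Györfi gave a non-randomized classifier for stationary and ergodic inputs. We ask what is lost by not randomizing when the input is an arbitrary sequence fixed in advance. If $p,q\to0$ with $p/q$ bounded away from zero and infinity, the worst-case loss is $(1-\ln 2+o(1))/(p+q)$ expected errors in total, over an infinite horizon. We prove the lower bound, and we show that every randomized strategy can be made deterministic at this cost, by a conversion that uses neither the channel nor the horizon. For the symmetric channel we also find the asymptotic minimax regret of deterministic classifiers against the two constant guesses, as the horizon grows and $p\to0$ at any speed. The conversion is not computationally efficient.**

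## I. Introduction

Let $y_1,y_2,\ldots$ be a binary sequence, and let $X_1,X_2,\ldots$ be the corresponding outputs of a memoryless channel, which turns $0$ into $1$ with probability $p$ and $1$ into $0$ with probability $q$. The bit $y_t$ has to be guessed from $X_1^{t-1}=(X_1,\ldots,X_{t-1})$, and the clean bits are never revealed.

A *strategy* is a function $g$ from finite binary strings to $[0,1]$, whose value is the probability of guessing $1$. A *classifier* is a strategy with values in $\{0,1\}$. The cumulative loss is
$$M_n(g)=\sum_{t=1}^n\big|g(X_1^{t-1})-y_t\big| .$$
For a classifier $f$ this counts the errors, and we write $R_n(f)=M_n(f)/n$. Any rule with internal randomization has the same expected loss as some strategy.

Ottucsák and Györfi [13], working in the setup of Weissman and Merhav [16], constructed a classifier whose error frequency tends to the Bayes error. They assume a known channel and a stationary, ergodic, conditionally mixing process. Their classifier is not randomized: it compares an estimate of the conditional mean with $1/2$. Our question is how far such a result extends when nothing is assumed about $y$.

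Without noise it does not extend at all. As Cover [7] observed, $f$ errs at every step of the sequence $y_t=1-f(y_1^{t-1})$, while a randomized rule can stay within about $\sqrt{n/(2\pi)}$ errors of the better constant guess.

For noisy individual sequences, regret bounds were obtained by Weissman and Merhav [15] and by Weissman, Merhav and Somekh-Baruch [17]. Resler and Mansour [14] found the optimal order of regret in a related model with noisy expert losses. These works allow real-valued or randomized predictions. Wu, Grama and Szpankowski [18] treat very general noise, but their clean labels come from a member of a given hypothesis class.

We compare classifiers with strategies directly, through
$$\Delta_n(f,g;y)=\mathbf EM_n(f)-\mathbf EM_n(g)=\sum_{t=1}^n(1-2y_t)\,\mathbf E\{(f-g)(X_1^{t-1})\}. \tag{1}$$
The sequence $y$ may depend on $f$, but not on the realization of the noise.

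*Definition 1:* The *price of determinism* of the channel is
$$D(p,q)=\sup_g\,\inf_f\,\sup_{n,y}\,\Delta_n(f,g;y),$$
where $g$ runs over strategies and $f$ over classifiers.

Thus any bound on expected regret proved for a randomized rule, against any class of experts, carries over to a deterministic rule at an additive cost of essentially $D(p,q)$. Cover's argument gives $D(0,0)=\infty$. We prove that, for $0<p,q<1/2$ and $1/A\le p/q\le A$,
$$D(p,q)=\frac{1-\ln2}{p+q}+O_A\big((p+q)^{-29/30}\big). \tag{2}$$
This constant cannot be reached by making each guess as nearly unbiased as possible. On the symmetric channel that approach gives $0.25/p$, whereas (2) is about $0.153/p$.

The replacement of randomization by observations goes back to Dvoretzky, Wald and Wolfowitz [9] and Aumann *et al.* [1], who use atomless observations. Independent random rounding is the standard tool when all atoms are small; see Blanc [4] for a recent use in batch learning. Here the constant in (2) comes entirely from the period in which the observation has an atom of mass above $1/2$, at an unknown place chosen by the opponent. Channel noise also resembles the random-walk perturbation of Devroye, Lugosi and Neu [8], but using it only in that way is far from optimal (Remark 3). We know of no earlier determination of $D(p,q)$.

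Section II contains the lower bound and Section III the matching classifier. Section IV extends the classification theorem of [13] to individual sequences when $p,q>0$, and finds the minimax regret for symmetric channels with small noise.

## II. Price of determinism for a binary memoryless channel: lower bound

From now on $0<p,q<1/2$. Put
$$p_0=p,\quad p_1=q,\quad \alpha=\min(p,q),\quad\beta=\max(p,q),\quad \kappa(z)=\frac{p_z}{p+q}.$$
The expected number of flips up to time $n$ is $\tau_n=\sum_{t\le n}p_{y_t}$. Define
$$\varphi(\tau)=(2e^{-\tau}-1)_+,\qquad \Phi(\tau)=\int_0^\tau\varphi(s)\,ds .$$
Then $\Phi(\tau)=2(1-e^{-\tau})-\tau$ for $\tau\le\ln2$, and $\Phi(\tau)=1-\ln2$ for $\tau\geq\ln 2$.

Consider the strategy
$$g^*(x_1^t)=\theta\Big(\sum_{i\le t}p_{x_i}\Big),\qquad \theta(\tau)=\tfrac12+\big(\kappa(1)-\tfrac12\big)\varphi(\tau).$$
For $p=q$ it is the fair coin, $g^*\equiv1/2$.

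*Theorem 1:* Let $0<p,q<1/2$ and $\beta\le A\alpha$. For every classifier $f$ there is a sequence $y$ such that, for all $n$,
$$\Delta_n(f,g^*;y)\ge\frac{\Phi(\tau_n)}{p+q}-3A .$$

**Proof of Theorem 1.** The numbers $u_t=\mathbf Ef(X_1^{t-1})$ and $v_t=\mathbf Eg^*(X_1^{t-1})$ depend only on $y_1^{t-1}$, so we may define $y$ recursively. Write $\tau=\tau_{t-1}$. If $\tau\ge\ln2$, choose $y_t$ so that the $t$-th term of (1) is nonnegative. If $\tau<\ln2$, choose $y_t=1-f(y_1^{t-1})$.

In the latter case, let $a$ be the probability that no flip has occurred yet. Since $\ln(1-s)\ge-s-s^2$ on $[0,1/2]$,
$$a\ge e^{-\tau(1+\beta)}\ge e^{-\tau}-\beta=\tfrac12(1+\varphi(\tau))-\beta .$$
Since $\theta$ is $1$-Lipschitz, $|v_t-\theta(\tau)|\le|p-q|\tau\le\beta$. If $y_t=0$ then $u_t\ge a$, and if $y_t=1$ then $u_t\le1-a$. In both cases
$$(1-2y_t)(u_t-v_t)\ge\kappa(y_t)\varphi(\tau)-2\beta .$$

At most $1+(\ln2)/\alpha$ steps have $\tau<\ln 2$, so the terms $2\beta$ add up to at most $3A$. Finally, $\varphi$ is nonincreasing, and hence
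$$\sum_{t\le n}\kappa(y_t)\varphi(\tau_{t-1})=\sum_{t\le n}\frac{\tau_t-\tau_{t-1}}{p+q}\,\varphi(\tau_{t-1})\ge\frac{\Phi(\tau_n)}{p+q}.\qquad\square$$

*Remark 1: (Extracting fair bits)* Let $p=q$, $\rho=1-2p$ and $g\equiv1/2$. Expand $F=2f-1$ on $\{0,1\}^{t-1}$ in the Walsh basis. By Parseval's identity, the average of $(\mathbf EF(X_1^{t-1}))^2$ over all inputs is
$$\sum_J\rho^{2|J|}\widehat F(J)^2\ge\rho^{2(t-1)} .$$
So for every classifier the worst-case value of the $t$-th term of (1) is at least $\rho^{t-1}/2$, with equality for the parity of the observed bits. These values sum to $1/(4p)$. To match Theorem 1, a classifier must therefore prevent any single sequence from being the worst case at most times.

## III. Price of determinism for a binary memoryless channel: upper bound

The proof of Theorem 1 leaves the classifier one opportunity. When no flip has occurred, the opponent makes it wrong. When a flip has occurred, it could be right almost always. To achieve this it must play against the true sequence, without knowing which bits were flipped or whether any were.

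We first round $g$ at random. The sequences that beat this rounding form small, well separated clusters in the Hamming cube. Around each cluster we then replace the rounding by a weighting scheme, whose experts are the possible clean pasts and channels.

*Theorem 2:* For every strategy $g$ there is a classifier $f$, depending only on $g$, with the following properties for every channel with $0<p,q<1/2$ and every sequence $y$.

(i) If $\beta\le A\alpha$, then for all $n$
$$\Delta_n(f,g;y)\le\frac{\Phi(\tau_n)}{p+q}+c_A\,(p+q)^{-29/30},$$
where $c_A$ depends only on $A$.

(ii) $|M_n(f)-M_n(g)|=O(n^{5/6})$ almost surely.

Since $\tau_n\to\infty$, Theorems 1 and 2 give (2).

The proof uses four lemmas. The first is the usual bound for exponential weights, rescaled.

*Lemma 1 (see [6, Theorem 2.2]):* Let $H$ be a finite set and let $L\ge1$ be given. There is a rule that forms probability vectors $w_i$ on $H$ from $r_1,\ldots,r_{i-1}$ such that, for all $r_1,\ldots,r_L:H\to[-2,1]$,
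$$\max_{\eta\in H}\sum_{i=1}^Lr_i(\eta)\le\sum_{i=1}^L\langle w_i,r_i\rangle+3\sqrt{L\ln|H|/2}.$$

The second lemma is an approachability argument in the manner of Blackwell [3]. Since only pure actions are allowed, each step becomes a subset-sum problem.

*Lemma 2:* Let $B$ and $H$ be finite sets and let $\varepsilon>0$. For $\eta\in H$, let $\mu_\eta=\mu'_\eta+\mu''_\eta$ be a sum of two measures on $B$, with $\mu_\eta(B)\le1$ and $\mu''_\eta(\{x\})\le\varepsilon^2$ for all $x$. Put
$$b_\eta=\big(\mu'_\eta(B)-\mu''_\eta(B)\big)_+,$$
and let $\kappa_\eta$ be a probability vector on $\{0,1\}$.

In round $i=1,\ldots,L$, a function $g_i:B\to[0,1]$ is announced, a player chooses $f_i:B\to\{0,1\}$, and then a bit $z_i$ is announced. The player has a deterministic rule which guarantees, for every $\eta$,
$$\sum_{i=1}^L(1-2z_i)\int(f_i-g_i)\,d\mu_\eta\le b_\eta\sum_{i=1}^L\kappa_\eta(z_i)+\varepsilon L+3\sqrt{L\ln|H|/2}.$$

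**Proof.** Apply Lemma 1 to
$$r_i(\eta)=(1-2z_i)\int(f_i-g_i)\,d\mu_\eta-b_\eta\kappa_\eta(z_i).$$
It suffices to choose $f_i$ so that $\langle w_i,r_i\rangle\le\varepsilon$ for both values of $z_i$.

Let $\nu,\nu',\nu''$ and $c_z$ be the $w_i$-averages of $\mu_\eta,\mu'_\eta,\mu''_\eta$ and $b_\eta\kappa_\eta(z)$. Then $c_0,c_1\geq0$ and $c_0+c_1\ge\nu'(B)-\nu''(B)$.

Call $x$ heavy if $\nu(\{x\})>\varepsilon$, and light otherwise. There are at most $1/\varepsilon$ heavy points, so their $\nu''$-mass is at most $\varepsilon$. The $\nu$-masses $\Lambda$ and $\lambda$ of the heavy and the light points therefore satisfy
$$\Lambda-\lambda\le c_0+c_1+2\varepsilon .$$
Add the light points one at a time, first to the empty set and then to the set of heavy points. This gives subsets whose masses run from $0$ to $\lambda$ and from $\Lambda$ to $\nu(B)$, in steps of at most $\varepsilon$. Consequently $u=\int g_i\,d\nu$ lies between two subset masses $s_-\le u\le s_+$ with $s_+-s_-\le c_0+c_1+2\varepsilon$.

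It follows that $s_+-u\le c_0+\varepsilon$ or $u-s_-\le c_1+\varepsilon$. Take $s=s_+$ in the first case and $s=s_-$ otherwise, and let $f_i$ be the indicator of a subset of mass $s$. Then $(1-2z)(s-u)-c_z\le\varepsilon$ for $z=0,1$. $\square$

We now divide time into blocks. The first block starts after time $N_0$, a large absolute constant, and each further block starts where the previous one ends. For the block starting after time $N$, put
$$K=\lfloor N^{1/30}\rfloor,\qquad\varepsilon=K^{-5},\qquad L=K^{16},\qquad m=K^{17}.$$
The block consists of the times $N+i$, $1\le i\le m$. It is split into $K$ *epochs*, with index sets $I_j=\{(j-1)L+1,\ldots,jL\}$. Inequalities between these parameters are understood for $N\ge N_0$; note that $\ln N=O(\ln K)$.

Let $\mathcal G$ be the set of channels whose crossover probabilities are multiples of $N^{-4}$ in $(0,1/2)$. Thus $|\mathcal G|\le N^8$. A channel in $\mathcal G$ is *quiet* if $\beta N\le K^4$, and *loud* if $\alpha N\ge K^3$.

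For a given channel and $v,x\in\{0,1\}^N$, let $Q(v,x)$ be the probability that input $v$ produces output $x$, and let $a=Q(v,v)$. Then
$$Q(v,x)\le a\le e^{-\alpha N},\qquad Q(v,x)\le\beta\quad(x\ne v). \tag{3}$$
Let $d$ denote Hamming distance. Since $\sum_xQ(v,x)2^{d(v,x)}=\prod_i(1+p_{v_i})$, Markov's inequality gives
$$Q\big(v,\{x:d(v,x)>k\}\big)\le2^{-k}\min(1/a,\,e^{\beta N}). \tag{4}$$

The history seen at time $N+i$ is a concatenation $xz_1^{i-1}$, with $x\in\{0,1\}^N$ and $z\in\{0,1\}^m$. For a $\{0,1\}$-valued function $h$ on these histories, write
$$\sigma_i=1-2z_i,\qquad e_i(x,z)=(h-g)(xz_1^{i-1}).$$
Say that $z$ *exploits* $x$ in epoch $j$ if $\sum_{i\in I_j}\sigma_ie_i(x,z)>\varepsilon L$. Let $U_j(z)$ be the set of points exploited in at least one of the epochs $1,\ldots,j$, with $U_0=\emptyset$. Put
$$B_j(z)=\{x:d(x,U_{j-1}(z))\le jK\},\qquad B(z)=\{x:d(x,U_K(z))\le K^2\}.$$
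Each $B_j(z)$ is contained in $B(z)$. It is determined by $z_1^{(j-1)L}$ and by the values of $h$ in the epochs before $j$.

The next lemma provides the rounding. Making a random choice and then repairing its small bad components is an idea of Beck [2].

*Lemma 3:* There is an $h$ such that the following hold for all $v\in\{0,1\}^N$, all $z\in\{0,1\}^m$ and all channels in $\mathcal G$.

(a) If points of $U_K(z)$ at distance at most $4K^5$ are joined, every connected component has fewer than $N$ points.

(b) If the channel is quiet, then for every $j$
$$\sum_{i\in I_j}\ \sum_{x\notin B_j(z),\,x\ne v}Q(v,x)\,\sigma_ie_i(x,z)\le\varepsilon L .$$

(c) If the channel is loud, then $Q(v,B(z))\le N^{-2}$, and $|\sum_xQ(v,x)e_i(x,z)|\le N^{-2}$ for every $i$.

(d) If the channel is loud and $(X,Z)$ is its output for the input $(v,z)$, then
$$\mathbf P\Big\{\Big|\sum_{i\le m}(1-2z_i)e_i(X,Z)\Big|>\varepsilon m\Big\}\le N^{-2}.$$

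**Proof.** Choose the values of $h$ independently, each with mean equal to the corresponding value of $g$. We use Hoeffding's inequality [12]: a sum of independent variables with ranges of lengths $w_k$ exceeds its mean by $\lambda$ with probability at most $\exp(-2\lambda^2/\sum_k w_k^2)$.

For fixed $z$, the events $\{x\in U_K(z)\}$ are independent, and each has probability at most $Ke^{-2\varepsilon^2L}\le e^{-K^6}$.

The graph on $\{0,1\}^N$ joining points at distance at most $4K^5$ has degree at most $\Gamma=(N+1)^{4K^5}$. By traversing a spanning tree, we see that it has at most $2^N\Gamma^{2N}$ connected sets of $N$ points. Thus (a) fails for some $z$ with probability at most
$$2^{m+N}\Gamma^{2N}e^{-NK^6}=\exp\big(N(O(K^5\ln K)-K^6)\big)\to0 .$$

Statements (b)–(d) comprise $O(2^{N+m}N^8m)\le e^N$ inequalities. It is enough to show that each fails with probability at most $e^{-2N}$.

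For (b), condition on the values of $h$ in the earlier epochs, which fixes $B_j(z)$. The summands are then independent and centered. By (3), their squared ranges sum to at most $L\beta$. The failure probability is at most $\exp(-2\varepsilon^2L/\beta)\le e^{-2K^2N}$.

For (c), let $b\le(N+1)^{K^2}$ be the size of a ball of radius $K^2$, and let $w_x$ be the $Q(v,\cdot)$-mass of this ball around $x$. Then
$$Q(v,B(z))\le\sum_xw_xI_{\{x\in U_K(z)\}} .$$
We have $\sum_x w_x=b$ and, by (3), $w_x\le be^{-K^3}$. So the right-hand side has mean at most $be^{-K^6}\le N^{-2}/2$, and $\sum_x w_x^2\le e^{-K^3/2}$. The second sum in (c) is centered, and its squared ranges sum to at most $\sum_xQ(v,x)^2\le e^{-K^3}$.

The probability in (d) equals $\sum_xQ(v,x)\xi_x$, where $\xi_x\in[0,1]$ is the conditional probability of the event given $X=x$. As functions of $h$, the $\xi_x$ are independent. Hoeffding's inequality, applied for each value of $Z$, shows that their means are at most $2e^{-2\varepsilon^2m}\le N^{-2}/2$.

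Hence each inequality in (c) and (d) fails with probability at most $2\exp(-N^{-4}e^{K^3/2}/2)\le e^{-2N}$. $\square$

We can now define the classifier. Put $f=0$ up to time $N_0$, and in each block fix an $h$ as in Lemma 3.

In epoch $j$, the bits $z_1^{(j-1)L}$ determine $U_{j-1}(z)$. Split this set into components as in (a), and call them *clusters*. Each has fewer than $N$ points. For a cluster $S$ put
$$B_S=\{x:d(x,S)\le jK\},\qquad H_S=\{(v,C):d(v,S)\le2K^5,\ C\in\mathcal G\text{ quiet}\}.$$
The sets $B_S$ partition $B_j(z)$, and
$$\ln|H_S|\le\ln\big(N^9(N+1)^{2K^5}\big)\le K^6 .$$
For $\eta=(v,C)\in H_S$, let $\mu'_\eta$ and $\mu''_\eta$ be the restrictions of $Q(v,\cdot)$ to $B_S\cap\{v\}$ and to $B_S\setminus\{v\}$, and let $\kappa_\eta$ be the vector $\kappa$ of the channel $C$. By (3), the atoms of $\mu''_\eta$ are at most $K^4/N\le\varepsilon^2$.

For each cluster, run the rule of Lemma 2 on $B_S$ in the rounds $i\in I_j$, with $g_i(x)=g(xz_1^{i-1})$ and the bits $z_i$. Define
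$$f(xz_1^{i-1})=\begin{cases}f_i(x)&\text{if }x\in B_S\text{ for a cluster }S,\\ h(xz_1^{i-1})&\text{if }x\notin B_j(z).\end{cases}$$
The right-hand side depends only on $x$ and $z_1^{i-1}$, so $f$ is a classifier. The true channel plays no part in its definition.

*Lemma 4:* For every quiet channel, every $v\in\{0,1\}^N$ and every $z\in\{0,1\}^m$,
$$\sum_{i\le m}\sigma_i\sum_xQ(v,x)(f-g)(xz_1^{i-1})\le(2a-1)_+\sum_{i\le m}\kappa(z_i)+aL+7\varepsilon m .$$

**Proof.** Fix an epoch $j$. At most one cluster $S$ lies within distance $2K^5$ of $v$. If there is none, read $B_S=\emptyset$. Divide the contribution of the epoch into four parts, according to $x$.

1. Points of $B_j(z)\setminus B_S$ are farther than $K^5$ from $v$. By (4), their mass is at most $2^{-K^5}e^{K^4}\le\varepsilon$. They contribute at most $\varepsilon L$.
2. Points $x\ne v$ outside $B_j(z)$ contribute at most $\varepsilon L$, by Lemma 3(b).
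3. By Lemma 2, points of $B_S$ contribute at most $b\sum_{i\in I_j}\kappa(z_i)+4\varepsilon L$. Here $b=(2a-Q(v,B_S))_+\le a$ if $v\in B_S$, and $b=0$ otherwise.
4. If $v\notin B_j(z)$, the point $v$ contributes at most $aL$. It contributes at most $\varepsilon L$ unless it is exploited in this epoch.

In particular, no epoch contributes more than $aL+6\varepsilon L$.

Call the epoch *regular* if either $v\notin B_j(z)\cup U_j(z)$, or the ball of radius $K$ around $v$ lies in $B_j(z)$. In the first case the epoch contributes at most $7\varepsilon L$. In the second case the ball lies in $B_S$ and part 4 is absent. Moreover, (4) and $b\le a$ give
$$b\le(2a-1)_++\min(a,2^{-K}/a)\le(2a-1)_++2^{-K/2}\le(2a-1)_++\varepsilon .$$
So every regular epoch contributes at most $(2a-1)_+\sum_{i\in I_j}\kappa(z_i)+7\varepsilon L$.

If epoch $j$ is not regular, then $d(v,U_j(z))\le jK$. The ball of radius $K$ around $v$ then lies in $B_{j'}(z)$ for every $j'>j$. Hence at most one epoch is not regular, and summing over the epochs proves the lemma. $\square$

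**Proof of Theorem 2.** Fix $y$ and a channel $C$ with $\beta\le A\alpha$. In the proof of (i), implied constants depend only on $A$. Put
$$N_*=\max\big(N_0,\ \alpha^{-1/2},\ (2A+1)^{30}\big).$$
The times up to $N_0$ and the blocks with $N<N_*$ contribute at most $2N_*=O(\alpha^{-1/2})$ to (1).

For a block with $N\ge N_*$, round $p$ and $q$ down to multiples of $N^{-4}$. Since $\alpha\ge N^{-2}$, this gives a channel $C'\in\mathcal G$ with
$$\alpha'\ge\alpha/2,\qquad \beta'\ge\beta/2,\qquad|\kappa'(z)-\kappa(z)|\le N^{-2}.$$
The outputs of $C$ and $C'$ up to time $N+m$ can be coupled to agree except with probability $2N^{-3}$. If $C'$ is not quiet, then $\alpha'N\ge\beta'N/(2A)>K^4/(2A)\ge K^3$, so $C'$ is loud. Let $v=y_1^N$ and $z=y_{N+1}^{N+m}$.

*Blocks where $C'$ is loud.* The output $Z$ inside the block is independent of $X_1^N$. Unless $X_1^N\in B(Z)$, the classifier agrees with $h$ throughout the block. Conditioning on $Z$ and using Lemma 3(c) and the coupling, we obtain
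$$|\mathbf E(f-g)(X_1^{t-1})|\le2N^{-2}+4N^{-3}=O(t^{-2})$$
at each time $t$ of the block. All these blocks together contribute $O(1)$.

*The remaining blocks.* Here $C'$ is quiet. Thus $\beta N\le2N^{2/15}$, that is,
$$N\le T\stackrel{\rm def}{=}(2/\beta)^{15/13}.$$
If such a block is cut short at time $n$, it contributes at most $T^{17/30}=O(\beta^{-17/26})$.

Consider a complete block. Under $C'$ we have $Z=z$ except with probability $m\beta'\le K^{-9}$. Hence its contribution to (1) is within $O(\varepsilon m)$ of the sum in Lemma 4 for the channel $C'$. The no-flip probability for $C'$ satisfies $a'\le e^{-\tau_N}+N^{-3}$. The contribution is therefore at most
$$\varphi(\tau_N)\,\frac{\tau_{N+m}-\tau_N}{p+q}+e^{-\alpha N}\frac mK+O(\varepsilon m). \tag{5}$$

Summed over the blocks, the last two terms of (5) give
$$O\Big(\sum_{t\geq1}e^{-\alpha t/2}t^{-1/30}\Big)+O\Big(\sum_{t\le2T}t^{-1/6}\Big)=O(\alpha^{-29/30})+O(\beta^{-25/26}).$$
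For the first term, monotonicity of $\varphi$ gives
$$\varphi(\tau_N)(\tau_{N+m}-\tau_N)\le\int_{\tau_N}^{\tau_{N+m}}\varphi(s)\,ds+\beta m\big(\varphi(\tau_N)-\varphi(\tau_{N+m})\big).$$
Both sides vanish unless $N<1/\alpha$, and in that case $m\le\alpha^{-17/30}$. The decrements of $\varphi$ sum to at most $1$. So the first terms of (5) sum to at most $\Phi(\tau_n)/(p+q)+\alpha^{-17/30}$. Since $\alpha$ and $\beta$ are both at least $(p+q)/(1+A)$, part (i) follows.

For (ii), take $A=\beta/\alpha$. We have seen that $C'$ is loud in all but finitely many blocks. In such a block, by Lemma 3(c), (d) and the coupling, the increment of $M_n(f)-M_n(g)$ exceeds $\varepsilon m$ in absolute value with probability at most $3N^{-2}$. By the Borel–Cantelli lemma, almost surely this happens only finitely often. The numbers $\varepsilon m$ sum to $O(n^{5/6})$ up to time $n$, and the last, incomplete block has length $O(n^{17/30})$. $\square$

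*Remark 2: (Scope)* The classifier is built from exponentially large tables, and we have not tried to optimize $N_0$ or the exponents. The proof does not establish (2) when $p/q$ tends to zero or infinity, and it does not cover channels with $p=0<q$.

## IV. Universal classification of individual sequences: consistency and minimax regret

We first return to the classification problem of [13]. For a stationary and ergodic input $\{Y_t\}$, the Bayes error is $R^*=\mathbf E\min(\pi,1-\pi)$, where $\pi=\mathbf P\{Y_0=1\mid X_{-\infty}^{-1}\}$.

*Corollary 1:* Let the channel be known, with $0<p,q<1/2$, and let $f^{(1)},f^{(2)},\ldots$ be classifiers. There is a classifier $f$ such that, for every sequence $y$ and every $k$,
$$\limsup_{n\to\infty}\big(R_n(f)-R_n(f^{(k)})\big)\le0\quad\text{a.s.}$$
If the list contains every rule that applies a fixed function to a fixed number of most recent observations, then $R_n(f)\to R^*$ almost surely for every stationary and ergodic input.

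**Proof.** As in [13], [15], put $r(x)=(x-p)/(1-p-q)$, so that $\mathbf Er(X_t)=y_t$. Replace the loss $|u-y|=u+y(1-2u)$ by the observable loss $u+r(x)(1-2u)$, which is bounded and affine in $u\in[0,1]$.

We use the following result of [11], stated as Lemma 1 in [13]. For a convex loss with range of length $G$ and positive prior probabilities $\omega_k$, an exponentially weighted average $g$ of the experts has cumulative loss at most that of the $k$-th expert plus $G\sqrt n\,(2\ln(1/\omega_k)+1/2)$, for all $n$ and $k$.

For any strategy, the observable and the true cumulative losses differ by a martingale with bounded increments, hence by $o(n)$ almost surely. Theorem 2(ii), applied to $g$, gives the first claim.

For a stationary and ergodic input, the pair process is ergodic because the noise is i.i.d. The first claim, the ergodic theorem and martingale convergence give $\limsup R_n(f)\le R^*$.

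For the converse, $\pi_t=\mathbf P\{Y_t=1\mid X_1^{t-1}\}$ equals $\mathbf E\{r(X_t)\mid X_1^{t-1}\}$. A second martingale argument therefore lets us replace $r(X_t)$ by $\pi_t$, and
$$R_n(f)\ge\frac1n\sum_{t\le n}\min(\pi_t,1-\pi_t)-o(1)\quad\text{a.s.}$$
The right-hand side tends to $R^*$ by Breiman's ergodic theorem [5] (Lemma 3 in [13]). $\square$

No conditional mixing assumption was needed in this argument. For its role under general dependence, see van Handel [10].

Now let $p=q$. The minimax regret of classifiers against the two constant guesses is
$$V_n(p)=\min_f\max_y\Big[\mathbf EM_n(f)-\min\Big(\sum_{t\le n}y_t,\ n-\sum_{t\le n}y_t\Big)\Big].$$

*Theorem 3:* If $n\to\infty$ and $0<p=p_n\to0$, then
$$V_n(p)=(1+o(1))\left(\sqrt{\frac n{2\pi}}+\frac{\Phi(np)}{2p}\right).$$
In particular, under these assumptions:

- if $np\to\lambda\in(0,\infty)$, then $V_n(p)/n\to\Phi(\lambda)/(2\lambda)$;
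- if $np\to\infty$ and $p\sqrt n\to0$, then $V_n(p)\sim(1-\ln2)/(2p)$;
- $V_n(p)$ is asymptotic to Cover's value $\sqrt{n/(2\pi)}$, for randomized prediction from the clean past, if and only if $p\sqrt n\to\infty$.

**Proof of Theorem 3.** Put $s_t(y)=\sum_{i\le t}(2y_i-1)$. The better constant guess makes $(n-|s_n(y)|)/2$ errors. Let $W_t$ be a simple symmetric random walk, and let $\gamma_n=\mathbf E|W_n|\sim\sqrt{2n/\pi}$. Note that $\Phi(np)/(2p)$ is of order $\min(n,1/p)$.

For the upper bound we use Cover's strategy [7]. With $\psi_t(s)=\mathbf E|s+W_{n-t}|$, it is given for $t\le n$ by
$$2g(x_1^{t-1})-1=\tfrac12\big(\psi_t(s_{t-1}(x)+1)-\psi_t(s_{t-1}(x)-1)\big)\in[-1,1],$$
and we put $g=1/2$ afterwards. Telescoping gives
$$\sum_{t\le n}(2x_t-1)\big(2g(x_1^{t-1})-1\big)=|s_n(x)|-\gamma_n .$$
Let $\rho=1-2p$. The variable $2X_t-1$ is independent of the past and has mean $\rho(2y_t-1)$. Hence
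$$\mathbf EM_n(g)=\frac n2-\frac{\mathbf E|s_n(X)|-\gamma_n}{2\rho}\le\frac{n-|s_n(y)|}2+\frac{\gamma_n}{2\rho}.$$
By Theorem 2(i),
$$V_n(p)\le\frac{\gamma_n}{2\rho}+\frac{\Phi(np)}{2p}+O(p^{-29/30}).$$
If $np\ge p^{1/60}$, the last term is negligible compared with the second. If $np<p^{1/60}$, then $\Phi(np)/(2p)\sim n/2$, and rounding $g$ to the nearest bit gives $V_n(p)\le\gamma_n/(2\rho)+n/2$. This proves the upper bound in both cases.

For the lower bound, fix $f$ and put $n_0=\min(n,\lceil(\ln2)/p\rceil)$. Theorem 1 gives $y_1^{n_0}$ with
$$\mathbf EM_{n_0}(f)\ge\frac{n_0}2+\frac{\Phi(np)}{2p}-3 .$$
Continue the sequence by fair coin tosses. The expected number of further errors is $(n-n_0)/2$. By symmetry and convexity, $\mathbf E|s_n(y)|\ge\gamma_{n-n_0}\ge\gamma_n-\sqrt{n_0}$. Therefore
$$V_n(p)\ge\frac{\gamma_n}2+\frac{\Phi(np)}{2p}-3-\frac{\sqrt{n_0}}2 .$$
The second term is of order $n_0\to\infty$, so the last two terms are negligible. $\square$

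*Remark 3: (Thresholding a frequency)* On the symmetric channel, thresholding the frequency estimate of order zero at $1/2$, in the manner of [13], means guessing $1$ exactly when $s_{t-1}(X)>0$. Take $y=1010\ldots$ and $n$ even. Then $s_{2j}(X)/2$ is the difference of two independent binomial $(j,p)$ variables. By the Chebyshev and Cauchy–Schwarz inequalities, it vanishes with probability $\delta_j\ge c/(1+\sqrt{pj})$, for an absolute constant $c>0$.

The error probability is $(1+\delta_j)/2$ at time $2j+1$, and at least $1/2$ at time $2j+2$. The regret of this rule is thus at least a constant times $\min(n,\sqrt{n/p})$. For $p=n^{-1/3}$ this is of order $n^{2/3}$, whereas by Theorem 3 the best classifier has regret $(1+o(1))\sqrt{n/(2\pi)}$.
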